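# A Linearization Criterion for Global Partial Calmness and Lipschitz Stability in Bilevel Programs with Nonconvex Lower Level Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel programs whose lower level problem has continuously differentiable, possibly nonconvex, data and finitely many inequality constraints. A solvable linear lower level problem with fixed coefficients has two global properties under right-hand side perturbations. It satisfies a uniform error bound, which makes the value function penalty globally exact, and its solution mapping is Lipschitz continuous. We determine all smooth problems that have both properties. They are exactly those whose linearizations, taken at all points of the space, have both properties with common constants. The constants carry over unchanged when right-hand sides are measured in the $\ell_1$ norm. No convexity, constraint qualification, boundedness or semicontinuity is assumed. Under this criterion every Kuhn-Tucker point of the follower is a global solution. If also the leader's objective is Lipschitz in the follower's variable, then for penalty parameters above an explicit threshold the bilevel program and the penalized problem have the same global and local solutions. For the localized lower level problem we obtain a necessary and sufficient counterpart of the constant rank condition.

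**Keywords:** bilevel programming, partial calmness, exact penalization, error bound, solution mapping, linearization.

**AMS subject classifications:** 90C30, 90C31, 91A65, 49J53

## 1 Introduction

In a bilevel program the leader chooses $x\in R^n$, and the follower answers with a solution $y\in R^m$ of an optimization problem that depends on $x$. We deal with the problem (BLPP)

$$G(x,y)\to\min,\quad x\in X,\quad y\in S(x)=\operatorname{Argmin}\{f(x,y)\mid y\in F(x)\}, \tag{1.1}$$

where $F(x)=\{y\mid h_i(x,y)\le 0,\ i\in I\}$ and $I=\{1,\dots,p\}$. The set $X\subset R^n$ is arbitrary, $G$ is continuous, and $f$ and $h=(h_1,\dots,h_p)$ are continuously differentiable.

Let $\varphi(x)$ be the follower's optimal value. The constraint $y\in S(x)$ can be written as $y\in F(x)$, $f(x,y)\le\varphi(x)$ [Outrata, 1988]. Partial calmness [Ye, 1995] means that, for some $\mu>0$, a local solution of (BLPP) also solves locally the problem

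$$G(x,y)+\mu(f(x,y)-\varphi(x))\to\min,\quad x\in X,\quad y\in F(x). \tag{1.2}$$

Minchenko and Berezhnov [Minchenko, 2017] obtained results of two kinds. If the gradients of $f$ and $h_i$ in $y$ are constant, a uniform error bound holds and the penalty is exact *globally*. For nonlinear data they derived *local* exactness and pseudo-Lipschitz continuity of $S$ from the constant rank condition of [Janin, 1984], assuming that $S$ is lower semicontinuous and uniformly bounded.

The local results were developed in [Bednarczuk, 2020] and [Mehlitz, 2022]. The latter paper uses the relaxed constant positive linear dependence condition, together with either inner semicontinuity or convexity and local boundedness. The global result does not extend to all problems linear in $y$, since even local exactness can fail when the coefficients depend on $x$ [Mehlitz, 2021]. Subgradient criteria for uniform error bounds, as in [Ye, 1998], are imposed at nonoptimal points. To apply them to a nonconvex problem one must already know that it has no spurious stationary points.

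We ask exactly which smooth lower level problems behave globally like linear ones. For $b\in R^p$, let $\mathcal F(x,b)$, $\Phi(x,b)$ and $\mathcal S(x,b)$ be the feasible set, value and solution set of the problem

$$f(x,y)\to\min_y,\quad h(x,y)\le b. \tag{1.3}$$

When $x$ is fixed we omit it. Let $M,L>0$, and let $\|\cdot\|$ be the $\ell_1$ norm. We call (1.3), for a fixed $x$, *$(M,L)$-stable* if

$$\operatorname{dom}\mathcal S=\operatorname{dom}\mathcal F, \tag{S0}$$

$$d(v,\mathcal S(b))\le M(f(v)-\Phi(b))\quad\text{for all } b \text{ and } v\in\mathcal F(b), \tag{S1}$$

$$d(y,\mathcal S(b'))\le L\|b-b'\|\quad\text{for all } b,b'\in\operatorname{dom}\mathcal F \text{ and } y\in\mathcal S(b). \tag{S2}$$

A tuple $a=(a_0,\dots,a_p)$ of vectors in $R^m$ is called $(M,L)$-stable if the linear problem

$$\langle a_0,\xi\rangle\to\min,\quad \langle a_i,\xi\rangle\le\beta_i,\ i\in I, \tag{1.4}$$

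is $(M,L)$-stable. Every dual feasible linear problem is stable for some $M$ and $L$. See [Minchenko, 2017] for (S1) and [Mangasarian, 1987] for (S2). Put

$$a(x,y)=(\nabla_yf(x,y),\nabla_yh_1(x,y),\dots,\nabla_yh_p(x,y)).$$

Our main result, Theorem 3.1, states that *problem (1.3) is $(M,L)$-stable if and only if $a(x,y)$ is $(M,L)$-stable for every $y\in R^m$*. The criterion involves only first derivatives of the data. Existence of solutions and absence of spurious Kuhn-Tucker points are among its conclusions. In this respect it resembles the global inverse function theorem [Hadamard, 1906]. Necessity refers to all right-hand sides, so a particular bilevel program may be partially calm without satisfying the criterion.

Section 2 treats linear problems, and Section 3 proves the criterion. Section 4 applies it to global penalization in (BLPP). Section 5 gives the local counterpart and compares it with constant rank conditions.

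We write $|\cdot|$ for the Euclidean norm and $d$ for the Euclidean distance, with $d(v,\emptyset)=+\infty$. Inequalities, maxima and positive parts of vectors are taken componentwise. For $J\subset I$ put $b_J=(b_j)_{j\in J}$ and

$$\mathcal F^J(b)=\{y\in\mathcal F(b)\mid h_J(y)=b_J\},\qquad r_J(y,b)=\sum_{j\in J}|h_j(y)-b_j|+\sum_{i\notin J}(h_i(y)-b_i)_+ .$$

A subscript $a$ refers to problem (1.4), for which $A\xi=(\langle a_i,\xi\rangle)_{i\in I}$. A subscript $V$ means that the constraint $y\in V$, with $V$ open, is added to (1.3).

## 2 Stability and Type of Linear Lower Level Problems

We call $K\subset I$ a *Kuhn-Tucker set* of $a$ if $-a_0\in\operatorname{cone}\{a_i\mid i\in K\}$, where $\operatorname{cone}\emptyset=\{0\}$. Let $\mathcal J(a)$ be the family of minimal Kuhn-Tucker sets. These sets also underlie the exact Lipschitz constant for linear problems found in [Camacho, 2023].

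Let $J\in\mathcal J(a)$. By Carathéodory's theorem the vectors $a_j$, $j\in J$, are linearly independent. There is a unique $\lambda=\lambda^J(a)\in R^p$, positive on $J$ and zero elsewhere, with $a_0+\sum_i\lambda_ia_i=0$. Thus

$$\langle a_0,\xi\rangle+\langle\lambda,\beta\rangle=\sum_{j\in J}\lambda_j(\beta_j-\langle a_j,\xi\rangle), \tag{2.1}$$

and $\mathcal S_a(\beta)=\mathcal F^J_a(\beta)$ whenever the latter set is nonempty. By linear programming duality, (S0) holds for $a$ if and only if $\mathcal J(a)\neq\emptyset$. In that case, for each $\beta\in\operatorname{dom}\mathcal F_a$, some $\mathcal F_a^J(\beta)$ with $J\in\mathcal J(a)$ is nonempty, and $\Phi_a(\beta)=\max_J(-\langle\lambda^J(a),\beta\rangle)$.

Let $P_J$ be the orthogonal projector onto $\{a_j\mid j\in J\}^\perp$. For nonempty $C\subset I\setminus J$ put

$$\sigma_{J,C}(a)=d(0,\operatorname{conv}\{P_Ja_i\mid i\in C\}).$$

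Such distances describe the constants in Hoffman's error bound [Hoffman, 1952], [Peña, 2021].

We call a minimal set $C$ with $\sigma_{J,C}(a)=0$ a *$J$-circuit*. For a $J$-circuit there is a vector $\gamma=\gamma^{J,C}(a)\in R^p$, zero outside $J\cup C$, such that

$$\sum_i\gamma_ia_i=0,\qquad \gamma_i>0\ \ (i\in C),\qquad \sum_{i\in C}\gamma_i=1. \tag{2.2}$$

Every linear dependence among the $a_i$, $i\in J\cup C$, is a multiple of $\gamma$. Otherwise we could subtract a multiple of it from $\gamma$ and obtain a smaller set $C$.

The *type* of $a$ is the family $\mathcal J(a)$ together with the list of $J$-circuits for each $J\in\mathcal J(a)$.

**Lemma 2.1.** *Let $a$ be $(M,L)$-stable and $J\in\mathcal J(a)$. Then:*

*(a) $d(-a_0,\operatorname{cone}\{a_i\mid i\in K\})\ge 1/M$ if $K$ is not a Kuhn-Tucker set;*

*(b) there are vectors $\xi^j$, $j\in J$, with $|\xi^j|\le L$, $\langle a_j,\xi^j\rangle=1$ and $\langle a_i,\xi^j\rangle=0$ for $i\in J\setminus\{j\}$;*

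*(c) every nonzero number $\sigma_{J,C}(a)$ is at least $1/(pL)$.*

**Proof.** (a) Let $\beta$ be $0$ on $K$ and $1$ elsewhere. The origin is feasible but not optimal. By (S0) and (S1) there is a feasible $\xi\ne0$ with $|\xi|\le -M\langle a_0,\xi\rangle$. For every $w$ in the cone,

$$|a_0+w|\,|\xi|\ge-\langle a_0+w,\xi\rangle\ge|\xi|/M.$$

(b) Let $\beta$ be $0$ on $J$ and equal to a large constant elsewhere. Let $\beta'$ be obtained from $\beta$ by setting $\beta'_j=1$. If the constant is large enough, then $\mathcal F_a^J(\beta')$ is nonempty and hence equals $\mathcal S_a(\beta')$. Apply (S2) to $0\in\mathcal S_a(\beta)$.

(c) If $\sigma_{J,C}(a)>0$, separation shows that the system

$$\langle a_j,\xi\rangle=0\ \ (j\in J),\qquad \langle a_i,\xi\rangle\le-1\ \ (i\in C)$$

is solvable. Let $\beta$ be $0$ on $J\cup C$ and large elsewhere. Obtain $\beta'$ by changing the components in $C$ to $-1$. As in (b), the system has a solution with $|\xi|\le pL$. Since $\langle w,\xi\rangle\le-1$ on $\operatorname{conv}\{P_Ja_i\mid i\in C\}$, the assertion follows. ∎

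The next lemma relates the type to uniform stability. For linear systems without an objective, boundedness of Hoffman constants under perturbations was studied in [Luo, 1994].

**Lemma 2.2.** *(a) If $(M,L)$-stable tuples $a^k$ converge to $a$, then $a^k$ has the type of $a$ for all large $k$.*

*(b) If all tuples in a compact set have the same type, with $\mathcal J\ne\emptyset$, then they are $(M,L)$-stable with common $M$ and $L$.*

**Proof.** (a) By Lemma 2.1(a), a Kuhn-Tucker set of $a$ is a Kuhn-Tucker set of $a^k$ for large $k$. Conversely, let $J\in\mathcal J(a^k)$ for infinitely many $k$. Lemma 2.1(b) gives $\lambda^J_j(a^k)\le L|a_0^k|$. Passing to a limit shows that $J$ is a Kuhn-Tucker set of $a$. Hence $\mathcal J(a^k)=\mathcal J(a)$ for large $k$.

For $J\in\mathcal J(a)$ the projector $P_J$ is continuous at $a$, so $\sigma_{J,C}(a^k)\to\sigma_{J,C}(a)$. By Lemma 2.1(c), for large $k$ these two numbers vanish simultaneously.

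(b) By compactness there is $\delta>0$ such that, on the given set, all nonzero $\sigma_{J,C}$ are at least $\delta$ and all nonzero $\lambda^J_j$ lie in $[\delta,1/\delta]$. We claim that, with a common constant $c$,

$$d(\xi,\mathcal F_a^J(\beta))\le c\,r_J(\xi,\beta)\quad\text{whenever }\mathcal F_a^J(\beta)\ne\emptyset. \tag{2.3}$$

The matrices with rows $a_j$, $j\in J$, have uniformly bounded right inverses, and the $a_i$ are bounded. So we may assume that $(A\xi)_J=\beta_J$.

Let $\eta\neq\xi$ be the projection of $\xi$ onto $\mathcal F_a^J(\beta)$. By Carathéodory's theorem, $\xi-\eta=\sum_{i\in C}\alpha_iP_Ja_i$, where $\alpha_i>0$, the constraints in $C$ are active at $\eta$, and the vectors $P_Ja_i$ are independent. Then $|\xi-\eta|\ge\delta\sum\alpha_i$ and $|\xi-\eta|^2\le r_J(\xi,\beta)\sum\alpha_i$. This proves (2.3).

Property (S1) follows from (2.1) and (2.3). For (S2), let $\xi\in\mathcal S_a(\beta)$ and $\mathcal S_a(\beta')=\mathcal F_a^J(\beta')\neq\emptyset$. The function $\Phi_a$ is $1/\delta$-Lipschitz on its domain, so (2.1) gives

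$$\delta\, r_J(\xi,\beta)\le\Phi_a(\beta)-\Phi_a(\beta')+\langle\lambda^J,\beta-\beta'\rangle\le 2\|\beta-\beta'\|/\delta .$$

Now use $r_J(\xi,\beta')\le r_J(\xi,\beta)+\|\beta-\beta'\|$ and (2.3). ∎

## 3 Linearization Criterion for Global Error Bounds

We begin with necessity, in a local form that is also needed in Section 5. Let $x^0\in X$ and $b^0=h(x^0,y^0)$. We call (1.3) *locally $(M,L)$-stable* at $(x^0,y^0)$ if there is an open neighborhood $V$ of $y^0$, possibly $R^m$, such that $y^0\in\mathcal S_V(x^0,b^0)$ and

$$d(v,\mathcal S_V(x,b))\le M(f(x,v)-\Phi_V(x,b))\quad\text{if } v\in\mathcal F_V(x,b), \tag{3.1}$$

$$d(y,\mathcal S_V(x',b'))\le L(|x-x'|+\|b-b'\|)\quad\text{if } y\in\mathcal S_V(x,b),\ \mathcal F_V(x',b')\ne\emptyset. \tag{3.2}$$

These inequalities are required for all $x,x'\in X$ near $x^0$, all $b,b'$ near $b^0$ and all $v,y$ near $y^0$.

**Lemma 3.1.** *Let (1.3) be locally $(M,L)$-stable at $(x^0,y^0)$. Then for all $(x,y)\in X\times R^m$ near $(x^0,y^0)$ we have $y\in\mathcal S_V(x,h(x,y))$, and $a(x,y)$ is $(M,L)$-stable.*

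**Proof.** We omit $V$ and put $a=a(x^0,y^0)$. For $v$ near $y^0$ let $b=\max\{b^0,h(x^0,v)\}$. Then $v\in\mathcal F(x^0,b)$. By (3.2), the set $\mathcal S(x^0,b)$ has a point within $L\|b-b^0\|$ of $y^0$. Hence, for some constant $c$,

$$f(x^0,v)\ge f(x^0,y^0)-c\|(h(x^0,v)-b^0)_+\|.$$

Taking $v=y^0+t\xi$ and $t\downarrow0$, we see that $A\xi\le0$ implies $\langle a_0,\xi\rangle\ge0$. By Farkas' lemma, $\mathcal J(a)\ne\emptyset$.

Let $J\in\mathcal J(a)$. We show that

$$w\in\mathcal S(x,h(x,w)+s)\quad\text{for }(x,w,s)\text{ near }(x^0,y^0,0),\ x\in X,\ s\ge0,\ s_J=0. \tag{3.3}$$

Let $y$ be a point of this solution set nearest to $w$. By (3.2), it exists and tends to $y^0$ as $(x,w,s)\to(x^0,y^0,0)$. The function $\ell=f+\langle\lambda^J(a),h\rangle$ satisfies $\nabla_y\ell(x^0,y^0)=0$, and $h_J(x,y)\le h_J(x,w)$. So, close enough to $(x^0,y^0,0)$,

$$f(x,w)-f(x,y)\le\ell(x,w)-\ell(x,y)\le|w-y|/(2M).$$

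Together with (3.1) this gives $w=y$, which proves (3.3).

The case $s=0$ is the first assertion of the lemma. It shows that (1.3) is locally $(M,L)$-stable at all nearby points. It therefore remains to prove (S1) and (S2) for $a$. From now on $x=x^0$ is omitted.

For $\xi\in\mathcal F_a(\beta)$ and small $t>0$ put

$$b_t(\xi,\beta)=h(y^0+t\xi)+t(\beta-A\xi)=b^0+t\beta+o(t).$$

The point $y^0+t\xi$ is feasible for this right-hand side. If $\xi\in\mathcal S_a(\beta)$, it is optimal by (3.3).

Now let $\beta\in\operatorname{dom}\mathcal F_a$, and let $b_t=b^0+t\beta+o(t)$ be any family in $\operatorname{dom}\mathcal F$. Fix $\xi\in\mathcal S_a(\beta)$. By (3.2), $\mathcal S(b_t)$ contains a point $y^0+t\xi+o(t)$. Hence $\Phi(b_t)=f(y^0)+t\Phi_a(\beta)+o(t)$. It follows that every limit point of $(y_t-y^0)/t$ with $y_t\in\mathcal S(b_t)$ lies in $\mathcal S_a(\beta)$. Thus, for every $\eta$,

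$$d(\eta,\mathcal S_a(\beta))\le\liminf_{t\downarrow0}t^{-1}d(y^0+t\eta,\mathcal S(b_t)).$$

For $\eta\in\mathcal F_a(\beta)$, take $b_t=b_t(\eta,\beta)$ and apply (3.1). This gives (S1). For $\eta\in\mathcal S_a(\beta')$, apply (3.2) to $y^0+t\eta\in\mathcal S(b_t(\eta,\beta'))$. This gives (S2). ∎

For sufficiency we build a nonlinear analogue of linear programming duality. Fix $x$. Suppose that the tuples $a(y)$, $y\in V$, have a common type with $\mathcal J\ne\emptyset$. Let $Q\supset h(V)$ be open and convex. Continuously differentiable functions $\psi_J$ and $\rho_{J,C}$ on $Q$, indexed by $J\in\mathcal J$ and the $J$-circuits $C$, are called *dual functions on $(V,Q)$* if:

1) $f(y)=\psi_J(h(y))$ and $\rho_{J,C}(h(y))=0$ for all $y\in V$;

2) each value of $-\nabla\psi_J$ equals $\lambda^J(a)$, and each value of $-\nabla\rho_{J,C}$ equals $\gamma^{J,C}(a)$, for some tuple $a$ of the given type.

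By the mean value theorem, $\psi_J$ depends only on $b_J$ and is strictly decreasing in these variables. Likewise, $\rho_{J,C}$ depends only on $b_{J\cup C}$ and is strictly decreasing in $b_C$.

For $b\in Q$ and $v\in\mathcal F_V(b)$ we get $f(v)\ge\psi_J(b)$, with equality exactly when $h_J(v)=b_J$. Therefore

$$\mathcal F_V^J(b)\ne\emptyset\quad\Longrightarrow\quad \mathcal S_V(b)=\mathcal F_V^J(b),\quad \Phi_V(b)=\psi_J(b). \tag{3.4}$$

**Lemma 3.2.** *Let $a(x,y)$ have a constant type, with $\mathcal J\ne\emptyset$, for $(x,y)\in X\times R^m$ near $(x^0,y^0)$. Then there are arbitrarily small open balls $V$ around $y^0$ and $Q$ around $h(x^0,y^0)$, and functions $\psi_J(x,b)$ and $\rho_{J,C}(x,b)$ of class $C^1$ in $(x,b)$, which are dual functions on $(V,Q)$ for each $x\in X$ near $x^0$.*

**Proof.** For a $J$-circuit $C$ consider the mapping

$$T_x(y,t)=\big(h_J(x,y),\,(h_i(x,y)-t)_{i\in C}\big).$$

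A vector orthogonal to the range of its derivative is a multiple of $\gamma^{J,C}$ whose components in $C$ sum to zero. Such a vector is zero, so $T_x$ is a submersion. By (2.2), every vector $(\xi,\tau)$ in the kernel of the derivative has $\tau=0$.

Complete $u=T_{x^0}(y,t)$ by linear functions $\zeta$ to a coordinate system near $(y^0,0)$. By the inverse function theorem, $(y,t)$ is a $C^1$ function of $(x,u,\zeta)$, with $u=T_x(y,t)$, on a product of small balls. For $x\in X$ the component $t$ does not depend on $\zeta$.

Freeze $\zeta$ and call this component $\rho_{J,C}(x,u)$. We regard it as a function of $b$ through $u=b_{J\cup C}$. Then $\rho_{J,C}(x,T_x(y,t))=t$ for $x\in X$. Setting $t=0$ gives 1). Differentiating in $(y,t)$ and using the uniqueness in (2.2) gives 2).

The same argument applies to the submersion $h_J(x,\cdot)$. The derivative of $f(x,\cdot)$ vanishes along its fibers, and we obtain $\psi_J$. Finally choose $Q$ small, and then $V$ and the neighborhood of $x^0$ so small that $h(x,V)\subset Q$. ∎

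The first part of the next proof imitates a pivot of the dual simplex method. It is the reason why no constraint qualification is needed.

**Lemma 3.3.** *Let dual functions on $(V,Q)$ be given. Let $b\in Q$ and $\mathcal F_V(b)\ne\emptyset$, and let $J$ maximize $\psi_J(b)$ over $\mathcal J$. Let $W\subset V$ be a closed ball with center $v$ and radius $R_0$, on which all nonzero $\sigma_{J,C}(a(y))$ are at least $\delta>0$. Put $\theta(y)=\max\{0,\ h_i(y)-b_i\mid i\notin J\}$.*

*(a) If $h_J(v)=b_J$ and $2\theta(v)/\delta<R_0$, then $d(v,\mathcal F_V^J(b))\le2\theta(v)/\delta$.*

*(b) Suppose that on $W$ we have $|\nabla h_i|\le1/\delta$ for all $i$, and $|\sum_{j\in J}\alpha_j\nabla h_j|\ge\delta|\alpha|$ for all $\alpha$. Put $c=4/\delta+4/\delta^3$. If $c\,r_J(v,b)<R_0$, then $d(v,\mathcal F_V^J(b))\le c\,r_J(v,b)$.*

**Proof.** We first show that there are no $w\in V$ and $J$-circuit $C$ with

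$$h_J(w)=b_J,\qquad h_i(w)>b_i\ \ (i\in C). \tag{3.5}$$

Assume that (3.5) holds. If $J\cup C$ contains another set $J'\in\mathcal J$, then $J'$ meets $C$. Hence

$$\psi_{J'}(b)>\psi_{J'}(h(w))=f(w)=\psi_J(b),$$

contrary to the choice of $J$.

So $J$ is the only minimal Kuhn-Tucker set in $J\cup C$. Then $\gamma^{J,C}(a)\ge0$ for every tuple $a$ of the given type. Indeed, if $\gamma^{J,C}$ had a negative component, take the largest $\tau$ with $\lambda^J+\tau\gamma^{J,C}\ge0$. The support of this vector would be a Kuhn-Tucker set in $J\cup C$ that omits an index of $J$.

Thus $\rho_{J,C}$ is nonincreasing on $Q$. For any $z\in\mathcal F_V(b)$ we get $\rho_{J,C}(b)\le\rho_{J,C}(h(z))=0$. But (3.5) gives $\rho_{J,C}(b)>\rho_{J,C}(h(w))=0$, a contradiction.

(a) Let $w$ minimize $\theta(y)+\frac\delta2|y-v|$ over $\{y\in W\mid h_J(y)=b_J\}$. Then $|w-v|\le2\theta(v)/\delta$, so $w$ is interior to $W$.

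Suppose that $\theta(w)>0$, and let $C$ be the set of indices at which the maximum $\theta(w)$ is attained. The set $\{h_J=b_J\}$ is a $C^1$ manifold near $w$, and its tangent space is the range of $P_J$. If $\sigma_{J,C}(a(w))\ge\delta$, then $\theta$ decreases at rate at least $\delta$ along some unit tangent vector, contrary to minimality. Hence $\sigma_{J,C}(a(w))=0$, and $C$ contains a $J$-circuit satisfying (3.5). This is impossible, so $\theta(w)=0$ and $w\in\mathcal F_V^J(b)$.

(b) Put $r=r_J(v,b)$, and let $v'$ minimize $|h_J(y)-b_J|+\frac\delta2|y-v|$ over $W$. Then $|v'-v|\le2r/\delta$, so $v'$ is interior to $W$. Where the first term is nonzero, its gradient has norm at least $\delta$. Hence $h_J(v')=b_J$. Also $\theta(v')\le r+2r/\delta^2$. Apply (a) to the ball with center $v'$ and radius $R_0-|v'-v|$. ∎

To obtain dual functions on the whole space we use a pseudo-gradient flow, a standard tool of critical point theory [Palais, 1966].

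**Lemma 3.4.** *Let $N$ be a connected $C^1$ submanifold of $R^m$ which is closed as a subset. Let $\theta$ be the maximum of finitely many $C^1$ functions $g_i$. For $y\in N$, let $\sigma(y)$ be the distance from the origin to the convex hull of the tangential gradients of the active $g_i$. Put $Z=\{y\in N\mid\sigma(y)=0\}$. Assume that:*

*1) $\sigma\ge\delta>0$ on $N\setminus Z$;*

*2) each $z\in Z$ has a neighborhood in $N$ on which $\theta\ge\theta(z)$, with equality at the points of $Z$;*

*3) either $Z\ne\emptyset$ or $\theta$ is bounded below on $N$.*

*Then $Z$ is nonempty and connected, and it is the set of global minimizers of $\theta$ on $N$.*

**Proof.** The set $Z$ is closed because $\sigma$ is lower semicontinuous. Every $C^1$ manifold has a compatible $C^\infty$ structure [Hirsch, 1976, Chapter 2], and we fix one on $N$. By 1) and a partition of unity, there is a smooth tangent field $\omega$ on $N\setminus Z$ with $|\omega|\le1$ and $\langle\nabla g_i,\omega\rangle\le-\delta/2$ for all active $i$.

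Along its trajectories $\theta$ decreases at rate at least $\delta/2$. So the length of an arc is at most $2/\delta$ times the decrease of $\theta$ on it. Hence a maximal forward trajectory either has $\theta\to-\infty$ or converges in finite time to a point of $Z$. Regard the points of $Z$ as constant trajectories. Let $\tau(y)\ge-\infty$ be the limit of $\theta$ on the trajectory from $y$, and let $\pi(y)\in Z$ be its end point when $\tau(y)$ is finite.

Let $z\in Z$ and let $r>0$ be small. By 2) and the length estimate, a trajectory that enters the open set

$$\{y\in N\mid |y-z|+(2/\delta)|\theta(y)-\theta(z)|<r\}$$

afterwards stays within distance $r$ of $z$. It therefore ends at a point where $\theta=\theta(z)$. By continuous dependence on initial points, the set $\{\tau>-\infty\}$ is open, and on it $\pi$ is continuous and $\tau$ is locally constant. Continuous dependence also shows that every set $\{\tau<t\}$ is open.

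By 3), $Z$ contains a point $z$. Put $t=\theta(z)$. The open sets $\{\tau<t\}$, $\{\tau=t\}$ and $\{\tau>t\}$ partition $N$, so $\tau\equiv t$. Thus $\theta=t$ on $Z$, $\theta>t$ elsewhere, and $Z=\pi(N)$ is connected. ∎

**Lemma 3.5.** *Fix $x$, and let $a(y)$ be $(M,L)$-stable for all $y\in R^m$. Then these tuples have a common type, each $h_J$ with $J\in\mathcal J$ is surjective, and there are dual functions on $(R^m,R^p)$.*

**Proof.** By Lemma 2.2(a) the type is locally constant, hence constant. Let $J\in\mathcal J$ and $b\in R^p$.

The set $N=\{y\mid h_J(y)=b_J\}$ is nonempty and connected. This fact is of Hadamard type, cf. [Rabier, 1997]. It is trivial for $J=\emptyset$. Otherwise apply Lemma 3.4 on $R^m$ to the functions $\pm(h_j-b_j)$, $j\in J$. By Lemma 2.1(b), $\sigma\ge1/(pL)$ outside $N$, while $\sigma=\theta=0$ on $N$.

Since $\nabla f$ is normal to $N$, the function $f$ is constant on $N$. Call its value $\psi_J(b)$.

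Let $C$ be a $J$-circuit. We apply Lemma 3.4 on $N$ to $\theta=\max_{i\in C}(h_i-b_i)$. Here $Z$ is the set of points of $N$ at which all $h_i-b_i$, $i\in C$, are equal. Condition 1) follows from Lemma 2.1(c).

The local function $\rho_{J,C}$ of Lemma 3.2 vanishes on the image of $h$ and is strictly decreasing in $b_C$. So no two points $y,y'\in N$ near a given point satisfy $h_i(y)<h_i(y')$ for all $i\in C$. This gives condition 2).

If $b_C=h_C(w)$ for some $w\in N$, then $w\in Z$, and Lemma 3.4 shows that $\theta\ge0$ on $N$. A change of $b_C$ changes $\theta$ by a bounded function. Hence condition 3) holds for every $b_C$.

It follows that the submersion $T$ from the proof of Lemma 3.2 is surjective, and that $t$ takes the single value $\min_N\theta$ on $T^{-1}(b_{J\cup C})$. Call this value $\rho_{J,C}(b)$. Submersions have local $C^1$ sections, so $\psi_J$ and $\rho_{J,C}$ are of class $C^1$. The identities $\psi_J(h(y))=f(y)$ and $\rho_{J,C}(T(y,t))=t$ give both properties of dual functions, as in Lemma 3.2. ∎

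**Theorem 3.1.** *Fix $x$ and $M,L>0$. Problem (1.3) is $(M,L)$-stable if and only if $a(y)$ is $(M,L)$-stable for every $y\in R^m$. In this case there are dual functions on $(R^m,R^p)$, and for each $b\in\operatorname{dom}\mathcal F$*

$$\Phi(b)=\max_{J\in\mathcal J}\psi_J(b),\qquad \mathcal S(b)=\mathcal F^J(b)\ \text{ for every maximizing } J. \tag{3.6}$$

*Moreover, $\mathcal S(b)$ is the set of all Kuhn-Tucker points of (1.3).*

**Proof.** *Necessity.* The set $E=\{y\mid y\in\mathcal S(h(y))\}$ contains every set $\mathcal S(b)$, so it is nonempty. It is closed by (S2). Lemma 3.1, with $X=\{x\}$ and $V=R^m$, shows that $E$ is open and that $a(y)$ is $(M,L)$-stable on $E$. Hence $E=R^m$.

*Sufficiency.* Take the dual functions of Lemma 3.5. Let $b\in\operatorname{dom}\mathcal F$, let $J$ maximize $\psi_J(b)$, and choose $v$ with $h_J(v)=b_J$. Lemma 3.3(a), with $\delta=1/(pL)$ and a large ball, gives $\mathcal F^J(b)\ne\emptyset$. Now (3.4) yields (S0) and (3.6). The Kuhn-Tucker points form the union of the sets $\mathcal F^J(b)$, $J\in\mathcal J$, so the last assertion follows too.

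It remains to obtain (S1) and (S2) with the given constants. Let the segment $b_t=b_0+t\beta$, $0\le t\le1$, lie in $\operatorname{dom}\mathcal F$. Let $\kappa(t)$ denote either $Lt\|\beta\|$ or, provided that $\beta\ge0$, the function $M(\Phi(b_0)-\Phi(b_t))$. We claim that for $t<1$ and $y\in\mathcal S(b_t)$ there is a sequence $\tau_k\downarrow0$ with

$$d(y,\mathcal S(b_{t+\tau_k}))\le\kappa(t+\tau_k)-\kappa(t)+o(\tau_k). \tag{3.7}$$

Choose $\tau_k$ so that one set $J$ is maximizing at all $b_{t+\tau_k}$. It is then maximizing at $b_t$, so $y\in\mathcal F^J(b_t)$ and $r_J(y,b_{t+\tau_k})\le\tau_k\|\beta\|$. Near $y$ the assumptions of Lemma 3.3(b) hold with some $\delta$. Hence there are points $y+\tau_k\eta_k\in\mathcal F^J(b_{t+\tau_k})$ with $\eta_k$ bounded. Let $\eta$ be a limit point of $\eta_k$, and put $a=a(y)$.

Define $\beta'$ and $\beta''$ as follows. If $h_i(y)=(b_t)_i$, put $\beta'_i=\beta_i$ and $\beta''_i=0$. For the other indices let $\beta_i'=\beta_i''$ be a large positive constant. Then $\eta\in\mathcal F_a^J(\beta')$, so $\mathcal S_a(\beta')=\mathcal F_a^J(\beta')$. Also $0\in\mathcal S_a(\beta'')$.

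Let $\xi$ be the point of least norm in $\mathcal S_a(\beta')$. By (S2) for $a$ we have $|\xi|\le L\|\beta\|$. If $\beta\ge0$, then $0\in\mathcal F_a(\beta')$, and (S1) for $a$ gives $|\xi|\le-M\langle a_0,\xi\rangle$.

Since $r_J(y+\tau_k\xi,b_{t+\tau_k})=o(\tau_k)$, Lemma 3.3(b) shows that $\mathcal S(b_{t+\tau_k})$ contains a point $y+\tau_k\xi+o(\tau_k)$. In particular,

$$\Phi(b_{t+\tau_k})=\Phi(b_t)+\tau_k\langle a_0,\xi\rangle+o(\tau_k).$$

This proves (3.7) for both choices of $\kappa$.

Let $y_0\in\mathcal S(b_0)$ and $\varepsilon>0$. By (3.6), $\Phi$ is continuous on its domain, so $t\mapsto\mathcal S(b_t)$ has a closed graph. Hence there is a largest $t\in[0,1]$ with $d(y_0,\mathcal S(b_t))\le\kappa(t)+\varepsilon t$. If $t<1$, then (3.7), applied at a point of $\mathcal S(b_t)$ nearest to $y_0$, contradicts maximality. Letting $\varepsilon\downarrow0$, we get

$$d(y_0,\mathcal S(b_1))\le\kappa(1). \tag{3.8}$$

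Let $v\in\mathcal F(b)$. By (3.4), $v\in\mathcal S(h(v))$. Inequality (3.8) on the segment from $h(v)$ to $b$, with the second choice of $\kappa$, gives (S1).

Let $b,b'\in\operatorname{dom}\mathcal F$. The segments from $b$ to $\max\{b,b'\}$ and from $\max\{b,b'\}$ to $b'$ lie in $\operatorname{dom}\mathcal F$. Their $\ell_1$ lengths add up to $\|b-b'\|$. Two applications of (3.8) give (S2). ∎

**Example 3.1.** Constant rank at every point cannot replace common constants. Let

$$h(y)=(1+e^{y_1})(\cos y_2,\ \sin y_2),\qquad f=y_2-2h_1-2h_2 .$$

The gradients of $h_1$ and $h_2$ are independent. Since $y_2$ is a polar angle of $h$ and $|h|>1$, we have $\nabla f=-\lambda_1\nabla h_1-\lambda_2\nabla h_2$ with $1<\lambda_i<3$. So the type is constant, and every subfamily of the three gradients has constant rank. Yet replacing $y_2$ by $y_2-2\pi$ preserves $h$ and lowers $f$ by $2\pi$. Problem (1.3) has no solution for any $b$.

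## 4 Global Penalization with a Nonconvex Lower Level Problem

We now return to (BLPP) under the assumption

$$a(x,y)\ \text{is }(M,L)\text{-stable for all }x\in X,\ y\in R^m. \tag{H}$$

By Lemma 2.2(b), (H) holds for some $M,L$ if all $a(x,y)$ lie in a compact set of tuples of one type with $\mathcal J\neq\emptyset$. The global theorem of [Minchenko, 2017] concerns the case where this set is a single tuple.

Recall that $S$ is *pseudo-Lipschitzian* at $(x^0,y^0)$ relative to a set $\Omega$ if, for some $l$, we have $d(y,S(x))\le l|x-x'|$ for all $x,x'\in\Omega$ near $x^0$ and all $y\in S(x')$ near $y^0$.

**Theorem 4.1.** *Let (H) hold. Then:*

*(a) for each $x\in X\cap\operatorname{dom}F$, the set $S(x)$ is nonempty and consists of all Kuhn-Tucker points of the lower level problem;*

*(b) if $G(x,\cdot)$ is $l_0$-Lipschitz on $F(x)$ for each $x\in X$, and $\mu>l_0M$, then (BLPP) and (1.2) have the same global solutions and the same local solutions;*

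*(c) on $X\cap\operatorname{dom}F$ the function $\varphi$ is locally a maximum of finitely many $C^1$ functions, and $S$ is pseudo-Lipschitzian relative to this set at every $(x^0,y^0)$ with $x^0\in X$, $y^0\in S(x^0)$.*

**Proof.** Assertion (a) is contained in Theorem 3.1.

(b) Let $x\in X$, $v\in F(x)$ and $\Delta=f(x,v)-\varphi(x)$. By (S1) there is $y\in S(x)$ with

$$|y-v|\le M\Delta,\qquad G(x,y)\le G(x,v)+l_0M\Delta. \tag{4.1}$$

Since $\mu>l_0M$, the global solutions of the two problems coincide.

Let $(x^0,y^0)$ be a local solution of (BLPP). Fix a small $\varepsilon>0$, and let $(x,v)$ be close to $(x^0,y^0)$. If $\Delta\le\varepsilon$, the point $(x,y)$ in (4.1) lies in the neighborhood where $(x^0,y^0)$ is optimal. Then $G(x,v)+\mu\Delta\ge G(x^0,y^0)$. If $\Delta>\varepsilon$, the same inequality follows from the continuity of $G$.

Conversely, let $(x,v)$ be a local solution of (1.2). It suffices to show that $\Delta=0$. Suppose that $\Delta>0$. As $b$ moves along the segment from $h(x,v)$ to $0$, the value $\Phi(x,b)$ changes continuously from $f(x,v)$ to $\varphi(x)$. For any small $\varepsilon>0$, choose $b$ on this segment with $\Phi(x,b)=f(x,v)-\varepsilon$. By (S1) there is $y\in\mathcal S(x,b)\subset F(x)$ with $|y-v|\le M\varepsilon$. Replacing $v$ by $y$ lowers the objective of (1.2) by at least $(\mu-l_0M)\varepsilon$, a contradiction.

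(c) By Lemma 2.2(a), the family $\mathcal J$ is the same for all $x\in X$ near $x^0$. For $J\in\mathcal J$, the mapping $h_J(x^0,\cdot)$ is a surjective submersion. So there is a $C^1$ mapping $w_J$ near $(x^0,0)$ with $h_J(x,w_J(x,b))=b_J$. By (3.6),

$$\Phi(x,b)=\max_{J\in\mathcal J}f(x,w_J(x,b))$$

for $(x,b)\in\operatorname{dom}\mathcal F$ near $(x^0,0)$ with $x\in X$. Let $c$ be a local Lipschitz constant of this maximum.

Let $x\in X\cap\operatorname{dom}F$ be near $x^0$, and let $v$ be near $y^0$. Apply (S1) with $b=h(x,v)_+$, and then (S2) with $b'=0$. We get

$$d(v,S(x))\le M(f(x,v)-\varphi(x))_++(L+Mc)\|h(x,v)_+\|.$$

For $v\in S(x')$ with $x'\in X$ near $x^0$, the right-hand side is at most a constant times $|x-x'|$. ∎

We next show that (H) and the threshold $l_0M$ cannot be improved when the leader controls the right-hand side. Let $f$ and $h$ depend only on $y$, and consider all bilevel programs with lower level problem

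$$f(y)\to\min,\quad h(y)\le b(x).$$

Here $X$ is arbitrary, $b(\cdot)$ and $G$ are of class $C^1$, and $G$ is $l_0$-Lipschitz in $y$. We call $(f,h)$ *globally partially calm with constant $M$* if (S0) holds and, in each such program, every global solution solves (1.2) globally for all $\mu>l_0M$.

**Theorem 4.2.** *(a) The pair $(f,h)$ is globally partially calm with constant $M$ and satisfies (S2) with constant $L$ if and only if all tuples $a(y)$ are $(M,L)$-stable.*

*(b) Suppose that $f$ is Lipschitz on $R^m$ and that $\mathcal F$ is Lipschitz on its domain in the Hausdorff distance, as it is for affine $h$. Then $(f,h)$ is globally partially calm with constant $M$ if and only if, for all $y\in R^m$, the number*

$$d(-\nabla f(y),\operatorname{cone}\{\nabla h_i(y)\mid i\in K\})$$

*is zero for $K=I$ and is either zero or at least $1/M$ for every $K\subset I$.*

**Proof.** Global partial calmness with constant $M$ is equivalent to (S0) and (S1). One direction follows from (4.1).

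For the other, let $v\in\mathcal F(b)$ and $r=d(v,\mathcal S(b))>\varepsilon>0$. Take $b(x)\equiv b$ and $G=\chi(|y-v|)$. Here $\chi$ is a $1$-Lipschitz $C^1$ function which is zero near $0$ and equals $r-\varepsilon$ on $[r,\infty)$. Every feasible point of this bilevel program is a solution. Hence $r-\varepsilon\le\mu(f(v)-\Phi(b))$ for all $\mu>M$, which gives (S1). Now (a) follows from Theorem 3.1.

(b) Let $l$ and $H$ be positive Lipschitz constants of $f$ and $\mathcal F$. Under (S0), the function $\Phi$ is $lH$-Lipschitz on its domain. For $y\in\mathcal S(b)$ and $b'\in\operatorname{dom}\mathcal F$ there is $v\in\mathcal F(b')$ with $|v-y|\le H\|b-b'\|$. Then $f(v)-\Phi(b')\le2lH\|b-b'\|$. So (S0) and (S1) imply (S2) with $L=H(1+2Ml)$.

By Theorem 3.1, applied with the zero objective, every mapping $\mathcal F_{a(y)}$ is $H$-Lipschitz on its domain. Hence the same implication holds for each $a(y)$. By Theorem 3.1 again, $(f,h)$ satisfies (S0) and (S1) if and only if every $a(y)$ does.

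For a linear problem, (S0) means that $I$ is a Kuhn-Tucker set. The proof of Lemma 2.1(a) derives the stated gap from (S0) and (S1) alone. Conversely, assume (S0) and the gap. For $v\in\mathcal F_a(\beta)$ and $M'>M$, let $\xi$ minimize $\langle a_0,\xi\rangle+|\xi-v|/M'$ over $\mathcal F_a(\beta)$. For the active set $K$ at $\xi$, the distance in question is at most $1/M'$, so it is zero. Thus $\xi\in\mathcal S_a(\beta)$ and $|\xi-v|\le M'(\langle a_0,v\rangle-\Phi_a(\beta))$. Let $M'\downarrow M$. ∎

**Example 4.1.** Let $\mathcal J(a)\ne\emptyset$, and let every family of at most $m$ of the vectors $a_0,\dots,a_p$ be independent. Each $J\in\mathcal J(a)$ has $m$ elements, so $P_J=0$ and the $J$-circuits are the single indices outside $J$. The coordinates of $a_0$ in any basis formed by the other vectors are nonzero. So the type is constant on a closed ball around $a$. Consequently there is $\varepsilon>0$ such that (H) holds for

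$$f=\langle a_0,y\rangle+q_0(x,y),\qquad h_i=\langle a_i,y\rangle+q_i(x,y),$$

for all $C^1$ functions $q_i$ with $|\nabla_yq_i|\le\varepsilon$. The feasible sets may be nonconvex, unbounded or without interior.

**Example 4.2.** The data need not be close to linear. Consider the lower level problem given by nonlinear Bellman inequalities,

$$\sum_{k=1}^m y_k\to\min,\qquad B_{k\alpha}(x,y)\le y_k,\quad k=1,\dots,m,\ \ \alpha\in\mathcal A_k,$$

where the sets $\mathcal A_k$ are finite and nonempty. Let $\nabla_yB_{k\alpha}\ge0$ and $\|\nabla_yB_{k\alpha}\|\le q<1$. These bounds define a compact set of tuples.

A Kuhn-Tucker set must contain a constraint for each $k$. By the Neumann series, any choice of one constraint for each $k$ gives independent gradients and positive multipliers. These choices therefore form $\mathcal J$, and $P_J=0$. The type is constant, and (H) holds.

## 5 Constant Type, Pseudo-Lipschitz Continuity and Partial Calmness

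Let $x^0\in X$ and $y^0\in F(x^0)$. In forming $a(x,y)$ and problem (1.3) we now keep only the constraints active at $(x^0,y^0)$, so that $b^0=0$. We say that the *constant type condition* holds at $(x^0,y^0)$ if $\mathcal J(a(x^0,y^0))\ne\emptyset$ and $a(x,y)$ has the same type for all $(x,y)\in X\times R^m$ near this point.

**Theorem 5.1.** *The following assertions are equivalent:*

*(a) the constant type condition holds at $(x^0,y^0)$;*

*(b) problem (1.3) is locally $(M,L)$-stable at $(x^0,y^0)$ for some $M,L$;*

*(c) for some $M,L$, the tuples $a(x,y)$ are $(M,L)$-stable for all $(x,y)\in X\times R^m$ near $(x^0,y^0)$.*

**Proof.** Lemma 3.1 gives (b) ⇒ (c), and Lemma 2.2(a) gives (c) ⇒ (a).

Assume (a), and take $V$, $Q$ and the dual functions from Lemma 3.2. Let $(x,b,v)$ be near $(x^0,0,y^0)$, with $x\in X$ and $\mathcal F_V(x,b)\ne\emptyset$. Let $J$ maximize $\psi_J(x,b)$.

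All constraints are active at $(x^0,y^0)$, so the residual $r_J(v,b)$, computed for this $x$, is small. Lemma 3.3(b) applies with $\delta$ and $R_0$ independent of $(x,b,v)$. Together with (3.4), it gives

$$\Phi_V(x,b)=\max_{J'\in\mathcal J}\psi_{J'}(x,b),\qquad d(v,\mathcal S_V(x,b))\le c\,r_J(v,b).$$

By the mean value theorem for $\psi_J$,

$$f(x,v)-\Phi_V(x,b)=\sum_{j\in J}\lambda_j(b_j-h_j(x,v)),$$

where the $\lambda_j$ lie between two fixed positive numbers. Hence, with a constant $c'$,

$$d(v,\mathcal S_V(x,b))\le c'\big((f(x,v)-\Phi_V(x,b))_++\|(h(x,v)-b)_+\|\big). \tag{5.1}$$

This contains (3.1). It also gives (3.2), because $f$, $h$ and $\max_J\psi_J$ are locally Lipschitz. Finally, $y^0\in\mathcal S_V(x^0,0)$ by (3.4). ∎

A condition at one point cannot exclude better solutions far away. The passage from $\mathcal S_V$ to $S$ therefore needs an additional assumption. The one below is implied by lower semicontinuity of $S$ at $(x^0,y^0)$ relative to $X\cap\operatorname{dom}F$.

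**Theorem 5.2.** *Let $y^0\in S(x^0)$, and let the constant type condition hold at $(x^0,y^0)$. Then there is an open ball $V$ around $y^0$ with the following property. If $S(x)\cap V\ne\emptyset$ for all $x\in X\cap\operatorname{dom}F$ near $x^0$, then $S$ is pseudo-Lipschitzian at $(x^0,y^0)$ relative to $X\cap\operatorname{dom}F$. If, in addition, $G$ is locally Lipschitz and $(x^0,y^0)$ is a local solution of (BLPP), then (BLPP) is partially calm at this point.*

**Proof.** Take $V$ as in the preceding proof, so small that the discarded constraints stay inactive on $V$ for $x$ near $x^0$. For the points $x$ in question we have $\varphi(x)=\Phi_V(x,0)$ and $S(x)\cap V=\mathcal S_V(x,0)$. The first assertion follows from (3.2). The second follows from (3.1) by the argument for local solutions in Theorem 4.1(b). ∎

**Remark 5.1.** For inequality constraints, the regularity condition on $S$ in [Mehlitz, 2022] is the constant positive linear dependence condition of [Qi, 2000], applied to $a_0,\dots,a_p$. It requires every subfamily that is positively dependent at $(x^0,y^0)$ to stay linearly dependent nearby. It is weaker than the constant rank condition used in [Minchenko, 2017]. At a point $y^0\in S(x^0)$ it implies the constant type condition, as we now check.

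First, it is a constraint qualification [Andreani, 2005], so $\mathcal J\ne\emptyset$. A nonnegative dependence with minimal support is the only dependence on that support, up to a factor. It therefore persists nearby with positive coefficients. Every nonnegative dependence is a sum of such ones, so it persists with the same support.

Applied to $(1,\lambda^J)$, this shows that Kuhn-Tucker sets persist. No new ones appear. Indeed, unbounded multipliers on a minimal Kuhn-Tucker set would give, in the limit, a positive dependence among vectors that are independent at nearby points.

Applied to $(0,\gamma^{J,C})+\tau(1,\lambda^J)$ with large $\tau$, the same observation shows that $\sigma_{J,C}=0$ persists. The inequality $\sigma_{J,C}>0$ persists by continuity.

**Example 5.1.** The implication in Remark 5.1 is strict. Let $f=y$, $h_1=x_1-y$ and $h_2=y^3-x_2$. At every point $\mathcal J=\{\{1\}\}$, and $\{2\}$ is the only circuit. Even (H) holds, with $M=L=1$. The gradient of $h_2$ in $y$ vanishes at $y=0$ and nowhere else. So the constant rank, constant positive linear dependence and Mangasarian-Fromovitz conditions all fail at the origin.

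## References

[Andreani, 2005] Andreani R., Martínez J.M., Schuverdt M.L. On the relation between constant positive linear dependence condition and quasinormality constraint qualification. J. Optim. Theory Appl. 125 (2005).

[Bednarczuk, 2020] Bednarczuk E.M., Minchenko L.I., Rutkowski K.E. On Lipschitz-like continuity of a class of set-valued mappings. Optimization 69 (2020). 2535–2549.

[Camacho, 2023] Camacho J., Cánovas M.J., Gfrerer H., Parra J. Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034.

[Hadamard, 1906] Hadamard J. Sur les transformations ponctuelles. Bull. Soc. Math. France 34 (1906). 71–84.

[Hirsch, 1976] Hirsch M.W. Differential topology. Springer, New York, 1976.

[Hoffman, 1952] Hoffman A.J. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952). 263–265.

[Janin, 1984] Janin R. Directional derivative of the marginal function in nonlinear programming. Math. Programming Stud. 21 (1984). 110–126.

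[Luo, 1994] Luo Z.-Q., Tseng P. Perturbation analysis of a condition number for linear systems. SIAM J. Matrix Anal. Appl. 15 (1994). 636–660.

[Mangasarian, 1987] Mangasarian O.L., Shiau T.-H. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. SIAM J. Control Optim. 25 (1987). 583–595.

[Mehlitz, 2021] Mehlitz P., Minchenko L.I., Zemkoho A.B. A note on partial calmness for bilevel optimization problems with linearly structured lower level. Optim. Lett. 15 (2021). 1277–1291.

[Mehlitz, 2022] Mehlitz P., Minchenko L.I. R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization. Set-Valued Var. Anal. 30 (2022). 179–205.

[Minchenko, 2017] Minchenko L.I., Berezhnov D.E. On global partial calmness for bilevel programming problems with linear lower level problem. Proceedings of the OPTIMA-2017 Conference, CEUR Workshop Proceedings, 2017.

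[Outrata, 1988] Outrata J.V. A note on the usage of nondifferentiable exact penalties in some special optimization problems. Kybernetika 24 (1988). 251–258.

[Palais, 1966] Palais R.S. Lusternik-Schnirelman theory on Banach manifolds. Topology 5 (1966). 115–132.

[Peña, 2021] Peña J., Vera J., Zuluaga L.F. New characterizations of Hoffman constants for systems of linear constraints. Math. Programming 187 (2021). 79–109.

[Qi, 2000] Qi L., Wei Z. On the constant positive linear dependence condition and its application to SQP methods. SIAM J. Optim. 10 (2000). 963–981.

[Rabier, 1997] Rabier P.J. Ehresmann fibrations and Palais-Smale conditions for morphisms of Finsler manifolds. Ann. of Math. 146 (1997). 647–691.

[Ye, 1995] Ye J.J., Zhu D.L. Optimality conditions for bilevel programming problems. Optimization 33 (1995). 9–27.

[Ye, 1998] Ye J.J. New uniform parametric error bounds. J. Optim. Theory Appl. 98 (1998). 197–219.
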